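# Which Weak Models Assemble into a Linear Model? An Exact Criterion Beyond Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhu and Belkin showed that a scaled sum of many smooth sub-models is nearly linear in its parameters. How much of this is due to smoothness, and how much to assembling? We determine exactly which bounded neurons, combined with random signs, give a linear model under some scaling. This happens if and only if doubling the radius of the parameter ball asymptotically doubles the largest possible increase of the output. As a consequence, the usual bound $\beta h^2$ on second differences can be relaxed to $\beta|h|$, and no further. The limiting linear model need not be the tangent model: for the signed square root, its kernel is one third of the neural tangent kernel (NTK). We also show that networks of any depth with a nowhere differentiable Weierstrass activation become linear at equal widths, although this can fail when the widths tend to infinity sequentially.

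## 1 Introduction

Wide neural networks have an almost constant tangent kernel during training (Jacot et al., 2018). Liu et al. (2020) traced this to a *transition to linearity*: in a ball of fixed radius around the initialization, the network is close to a linear function of its parameters.

Liu et al. (2022) proposed that the cause is the assembling of many weak sub-models. They considered

$$f(\theta)=\frac1{s(m)}\sum_{i=1}^m v_i\,g_i(\mathbf w_i;\mathbf x),\qquad v_i\in\{-1,1\}.$$

If the sub-models are $\beta$-smooth and share no parameters, their Theorem 1 bounds the Taylor remainder in a ball of radius $R$ by $\beta R^2/(2s(m))$. They treated deep networks by induction, sending the widths to infinity one after another.

A smooth sub-model, however, is already linear at small scales. To find out what assembling contributes, one should drop smoothness and leave the scaling $s(m)$ free. The gradient may then fail to exist. We therefore say that $f$ **transitions to linearity** if there are random vectors $\mathbf b$ such that, for every fixed $R>0$,

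$$\|\mathbf b\|\to1,\qquad \sup_{\|\delta\|\le R}\big|f(\theta_0+\delta)-f(\theta_0)-\mathbf b^T\delta\big|\to0 \tag{1}$$

in probability as $m\to\infty$. The first condition excludes scalings that simply flatten the model.

In Section 2 we give a necessary and sufficient condition for (1) when the sub-models are independent neurons with any bounded measurable activation. A linear function gains twice as much in a ball of radius $2$ as in a ball of radius $1$. We show that this single ratio forces the assembly to be linear in all directions and at all radii. This yields the sharp replacement for $\beta$-smoothness, as well as examples that no scaling can linearize.

In Section 3 we construct deep networks that transition to linearity although their activation is nowhere differentiable. For three layers, we show that the sequential limit destroys this linearity.

Before turning to the results, we relate them to earlier work.

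**Linearization of wide networks.** Hessian bounds are known for smooth activations on standard architectures (Liu et al., 2020) and on acyclic graphs (Zhu et al., 2022). For ReLU, Cao and Gu (2019, Lemma 4.1) obtain a remainder of order $m^{-1/6}$, up to logarithms. These are sufficient conditions for closeness to the tangent model at the standard scaling. Our criterion is also necessary, and it covers all scalings and all linear approximants.

**Envelopes and robust optimization.** Maximizing an assembly over a ball is closely related to Wasserstein robust optimization. There, regularity of a loss implies a first-order expansion of its worst-case increase (Gao et al., 2017; Bartl et al., 2021). Our theorem contains a converse in one dimension. The proof uses the double envelopes of Lasry and Lions (1986). Its main identity is a weighted form of the energy balance for the inviscid Burgers equation (Hopf, 1950).

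**The central limit theorem.** A sum of i.i.d. variables is asymptotically Gaussian under some scaling exactly when their truncated second moment is slowly varying (Feller, 1971). Our criterion has the same form. The quantity $J(t)/t$ defined below plays the role of the truncated second moment of the slope.

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. The symbols $O_P$ and $o_P$ denote orders in probability, and $\tilde O_P$ allows an extra fixed power of $\log m$. Constants $c,C>0$ may change from line to line and never depend on $m$ or $t$. Probability spaces are taken to be complete, so that the suprema below are measurable.

## 2 Assembling Rough Independent Models

**Sub-models.** Fix an input with $\|\mathbf x\|=1$ and let the $i$-th sub-model be the neuron $g(\mathbf w_i^T\mathbf x)$. Only the component of $\mathbf w_i$ along $\mathbf x$ matters, so each neuron has one scalar parameter $\theta_i$.

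**Assumption 1.** The function $g:\mathbb R\to\mathbb R$ is Borel and non-constant, with $|g|\le B$. The initialization $\theta_0=(w_1,\dots,w_m)$ is standard Gaussian. The weights $v_i$ are independent uniform signs, independent of $\theta_0$.

**Remark 1.** Adding $2B$ to $g$ puts all sub-model outputs in $[B,3B]$ and changes no increments. So we may assume that no sub-model dominates, in the sense of Liu et al. (2022).

**Assembly model.** Let $F(\theta)=\sum_i v_ig(\theta_i)$ and $f=F/s(m)$, with $s(m)>0$ deterministic. Define the largest gain of the assembly and the mean penalized gain of one neuron by

$$M(R)=\sup_{\|\delta\|\le R}\big[F(\theta_0+\delta)-F(\theta_0)\big],\qquad
J(t)=\mathbb E\sup_{h\in\mathbb R}\Big[v\big(g(w+h)-g(w)\big)-\frac{h^2}{2t}\Big].$$

Here $(v,w)$ has the law of $(v_1,w_1)$.

**Theorem 1 (Exact criterion).** *Under Assumption 1, the following are equivalent.*

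*(i) For some scaling $s(m)$, the assembly $f$ transitions to linearity.*

*(ii) $M(2)/M(1)\to2$ in probability as $m\to\infty$.*

*(iii) $J(2t)/J(t)\to2$ as $t\to0$.*

*In that case $s(m)\sim1/t_m$, where $t_m$ solves $2mt_mJ(t_m)=1$. Moreover, $c\sqrt m\le s(m)\le m^{1/2+o(1)}$.*

The proof compares each neuron with the parabolas above it. For $G=vg$, set

$$u_t(w)=\sup_y\Big[G(y)-\frac{(y-w)^2}{2t}\Big],\qquad
\bar G_t(w)=\min_x\Big[u_t(x)+\frac{(w-x)^2}{2t}\Big].$$

The parabola $y\mapsto \kappa+(y-x)^2/(2t)$ lies above $G$ exactly when $\kappa\ge u_t(x)$. Hence $\bar G_t\ge G$ is the infimum of all parabolas of second derivative $1/t$ that lie above $G$. It is nondecreasing in $t$, because a flatter parabola is touched from above at each point by a steeper one. We have $J(t)=\mathbb E[u_t(w)-G(w)]$, and we define

$$D(t)=\mathbb E[\bar G_t(w)-G(w)],\qquad K(t)=\mathbb E\,u_t'(w)^2 .$$

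Both $J$ and $D$ are nonnegative and nondecreasing. The next lemma splits the gain $J$ into a part $tK/2$ due to slope and a defect $D$.

**Lemma 1.**

*(a) $J(t)\ge ct$ for small $t$.*

*(b) For all but countably many $w$, the derivative $u_t'(w)$ exists, $|tu_t'(w)|\le2\sqrt{Bt}$, and every maximizing sequence for $u_t(w)$ converges to $w+tu_t'(w)$. The function $J$ is locally Lipschitz on $(0,\infty)$, with $J'=K/2$ almost everywhere.*

*(c) $|J(t)-D(t)-tK(t)/2|\le Ct^{1/4}J(t)$ for small $t$.*

Appendix A contains the proof. The lemma gives $tK(t)\le3J(t)$ for small $t$ and, almost everywhere,

$$\frac{d}{dt}\log\frac{J(t)}t=-\frac{D(t)}{tJ(t)}+O(t^{-3/4}).$$

The error is integrable at $0$ and $D\ge0$. Therefore

$$\lim_{t\to0}J(t)/t\ \text{ exists in }(0,\infty]. \tag{2}$$

Integrating from $t$ to $2t$ gives

$$\log\frac{2J(t)}{J(2t)}=\int_t^{2t}\frac{D(r)}{rJ(r)}\,dr+O(t^{1/4}).$$

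The integral is at least $(\log2)D(t)/J(2t)\ge0$. Consequently,

$$\limsup_{t\to0}\frac{J(2t)}{J(t)}\le2,\qquad\text{and}\qquad \text{(iii)}\iff D(t)=o(J(t)). \tag{3}$$

*Proof of Theorem 1.* For the $i$-th neuron, take $G=v_ig$ and put $X_i(t)=u_t(w_i)-G(w_i)$ and $h_i=tu_t'(w_i)$. Both $X_i(t)$ and $h_i^2/t$ lie in $[0,4B]$ and have mean at most $3J(t)$. By Chebyshev's inequality, if $t\to0$ and $mJ(t)\to\infty$, then

$$\sum_iX_i(t)=mJ(t)+o_P(mJ(t)),\qquad \sum_i\frac{h_i^2}t=mtK(t)+o_P(mJ(t)). \tag{4}$$

*(i) implies (ii).* By (1), $M(R)/s(m)\to R$ in probability. This also shows that the scaling is unique up to asymptotic equivalence.

*(ii) implies (iii).* Fix $\epsilon\in(0,1)$ and let $t\to0$. Write $J=J(t)$ and $K=K(t)$, and choose

$$m=\big\lfloor(t^2K+\epsilon tJ)^{-1}\big\rfloor .$$

Since $tK\le3J\le6B$, both $m$ and $mJ$ tend to infinity. Also $1/t=(1+o(1))\,m(tK+\epsilon J)$.

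By (4), $\sum_ih_i^2<1$ with probability tending to one. Moving each neuron along a maximizing sequence then gives

$$M(1)\ge\sum_i\Big(X_i(t)+\frac{h_i^2}{2t}\Big)=m\big(J+tK/2\big)+o_P(mJ).$$

On the other hand, the definition of $X_i(2t)$, together with (3) and (4), gives

$$M(2)\le\sum_iX_i(2t)+\frac1t=m\big(J(2t)+tK+\epsilon J\big)+o_P(mJ).$$

Hence

$$2M(1)-M(2)\ge m\big(2J-J(2t)-\epsilon J\big)-o_P(mJ).$$

By (ii), the left side is $o_P(M(2))=o_P(mJ)$. Thus $\liminf J(2t)/J(t)\ge2-\epsilon$. As $\epsilon$ is arbitrary, (3) yields (iii).

*(iii) implies (i).* Fix $T>0$ and $w$. Take the parabolas attaining $\bar G_T(w)$ for $G=\pm g$, choosing the smallest minimizer $x$ in each case. They give numbers $d_\pm\ge0$ and $a_\pm$ with

$$\pm\big(g(w+h)-g(w)\big)\le d_\pm+a_\pm h+\frac{h^2}{2T}\qquad\text{for all }h.$$

The sum $d=d_++d_-$ satisfies $\mathbb E\,d(w)=2D(T)$. Adding the two inequalities, and using both signs of $h$, shows that $|(a_++a_-)h|\le d+h^2/T$. It follows that

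$$\big|g(w+h)-g(w)-a_+(w)h\big|\le2d(w)+2h^2/T. \tag{5}$$

The function $tJ(t)$ increases continuously and strictly from $0$ to $\infty$. So $t=t_m$ is well defined and tends to zero. By (3), $D(\lambda t)=o(J(t))$ for each fixed $\lambda$. This remains true for some sequence $\lambda=\lambda_m\to\infty$.

Set $T=\lambda t$, $s(m)=1/t$ and $b_i=tv_ia_+(w_i)$. Summing (5) gives, for every $\delta\in\mathbb R^m$,

$$\big|f(\theta_0+\delta)-f(\theta_0)-\mathbf b^T\delta\big|\le\eta+\frac{2\|\delta\|^2}\lambda,\qquad \eta=2t\sum_id(w_i). \tag{6}$$

Here $\mathbb E\eta=2D(T)/J(t)\to0$, which proves the second half of (1).

It remains to find $\|\mathbf b\|$. Since $mJ(t)=1/(2t)\to\infty$, equation (4) gives

$$\sup_\delta\Big[f(\theta_0+\delta)-f(\theta_0)-\frac{\|\delta\|^2}2\Big]=t\sum_iX_i(t)\to\frac12$$

in probability. By (6), this supremum lies between $\|\mathbf b\|^2/(2+8/\lambda)-\eta$ and $\|\mathbf b\|^2/(2-8/\lambda)+\eta$. Hence $\|\mathbf b\|\to1$.

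Finally, (iii) and monotonicity give $J(t)=t^{1+o(1)}$. Together with Lemma 1(a), this proves the bounds on $s(m)$. ∎

A $\beta$-smooth function has second differences at most $\beta h^2$. We can now say exactly how far this requirement can be weakened.

**Corollary 1 (Sharp smoothness assumption).**

*(a) Suppose Assumption 1 holds and $|g(w+h)+g(w-h)-2g(w)|\le\beta|h|$ for all $w,h$. Then the assembly transitions to linearity under some scaling.*

*(b) Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(h)/h\to\infty$ as $h\to0$. There is a bounded continuous non-constant $g$ whose second differences are at most $\omega(|h|)$ and whose assembly does not transition to linearity under any scaling.*

*Proof.* (a) Let $\chi\ge0$ be smooth and even, with support in $[-1,1]$ and integral one. Put $g_\tau(w)=\int\chi(z)g(w-\tau z)\,dz$. Since $\chi''$ is even and has integral zero, symmetrizing in $z$ gives

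$$|g_\tau-g|\le\beta\tau,\qquad |g_\tau''|\le C\beta/\tau.$$

Choose $\tau=C\beta t$. At any $w$, the tangent parabola to $vg_\tau$ with second derivative $1/t$, raised by $\beta\tau$, lies above $vg$. Therefore $D(t)\le2\beta\tau=O(t)$.

If the limit in (2) is finite, (iii) is immediate. If it is infinite, then $D=o(J)$, and (iii) follows from (3).

(b) Let $g(w)=\sum_{k\ge1}\epsilon_k\sin(w/r_k)$ with $\epsilon_k=100^kr_k$. Choose $r_k\downarrow0$ so fast that

$$\sum_{j>k}\epsilon_j\le\frac{\epsilon_k}{100},\qquad \frac{\omega(h)}h\ge2^{k+1}100^k\quad\text{for }0<h\le2r_k.$$

The $k$-th term has first differences at most $100^k\min(|h|,2r_k)\le2^{-k-1}\omega(|h|)$. Summing over $k$ gives the required bound on second differences.

Put $t_k=100r_k^2/\epsilon_k$, which tends to zero. The terms before the $k$-th have total Lipschitz constant at most $\epsilon_k/(99r_k)$. The terms after it change any increment by at most $0.02\epsilon_k$. The largest possible gain from the $k$-th term has mean $\epsilon_k$, and it is reached by a move of length at most $\pi r_k$. Hence

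$$J(t_k)\ge\epsilon_k\Big(0.98-\frac\pi{99}-\frac{\pi^2}{200}\Big)>0.8\epsilon_k,\qquad
J(2t_k)\le\epsilon_k\Big(1.02+\frac{100}{99^2}\Big)<1.1\epsilon_k .$$

So (iii) fails. ∎

**Example: no tangent model.** The condition in (a) defines the class of Zygmund (1945). It contains the Weierstrass function

$$\sigma(y)=\sum_{k\ge0}2^{-k}\sin(2^ky), \tag{7}$$

whose second differences are at most $\sum_k2^{-k}\min(4,4^kh^2)\le C|h|$. This function has a finite derivative at no point (Hardy, 1916), yet its assembly becomes linear.

**Example: a wrong tangent model.** Theorem 1 also decides cases outside the Zygmund class. In the next one, the gradient at initialization exists almost surely but does not describe the limit.

**Proposition 1.** *Let $g(w)=\operatorname{sign}(w)\min(|w|,1)^\gamma$. If $0<\gamma<1/2$, no scaling gives a transition to linearity. If $\gamma=1/2$, the assembly transitions to linearity with*

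$$s(m)^2\sim\frac{m\log m}{6\sqrt{2\pi}},\qquad\text{but}\qquad\|\nabla f(\theta_0)\|^2\to3\ \text{ in probability.}$$

At the given input, the kernel $\|\mathbf b\|^2$ of the limiting model is thus one third of the NTK. The computation is in Appendix B.

**Remark 2 (Flat level sets matter).** Liu et al. (2022) single out the fact that the level sets of a neuron are parallel hyperplanes. This is what gives each sub-model one effective parameter, and Theorem 1 fails with two. Let $g$ be the indicator of the origin in $\mathbb R^2$. Then $J(t)=\frac12\mathbb E(1-\|w\|^2/(2t))_+\sim t/4$, so (iii) holds. But $F$ vanishes almost everywhere, so (1) is impossible.

## 3 Deep Neural Networks as Assemblies of Rough Models

We now show that linearity without differentiability persists under composition.

**Setup.** Fix $L\ge2$ and a nonzero input $\mathbf x\in\mathbb R^d$. With $\sigma$ as in (7), let

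$$\alpha^{(0)}=\mathbf x,\qquad \tilde\alpha^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \alpha^{(l)}=\sigma(\tilde\alpha^{(l)}),\qquad F=\tilde\alpha^{(L)},$$

where $m_0=d$ and $m_L=1$. All weights are trainable and are initialized independently from $\mathcal N(0,1)$. We rescale only the output.

**Theorem 2.** *Let $m_1=\dots=m_{L-1}=m$ and $s(m)^2=\frac{\|\mathbf x\|^2}{d}\big(\frac14\log_2m\big)^{L-1}$. Then $f=F/s(m)$ transitions to linearity. For each fixed $R$, the supremum in (1) is $O_P(\log\log m/\sqrt{\log m})$.*

**Overview of the method.** We replace the missing derivative of $\sigma$ by the derivative of a partial sum. In each layer, the linear part then amplifies perturbations by about $\sqrt{\log m}$, and the remainder only by $\log\log m$. This comparison holds for Gaussian widths rather than Euclidean norms. We propagate it using contraction, as in Bartlett and Mendelson (2002), and Gaussian conditioning, as in Yang (2020).

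From now on, $W^{(l)}$, $\tilde\alpha^{(l)}$ and $\alpha^{(l)}$ denote values at initialization. Constants may depend on $L$, $R$ and $\mathbf x$.

### 3.1 The network at initialization

Let $N=\lceil\frac12\log_2(m\log m)\rceil$ and $V=N/2\sim\frac14\log_2m$. Let $\sigma_N$ be the sum of the terms $k<N$ in (7), and put $a(y)=\sigma_N'(y)=\sum_{k<N}\cos(2^ky)$. For large $m$,

$$\begin{gathered}|\sigma|\le2,\qquad|\sigma-\sigma_N|\le2^{1-N}\le2/\sqrt m,\qquad|a|\le N,\\
|a(y+h)-a(y)|\le\sum_{k<N}\min(2,2^k|h|)\le C\log(2+2^N|h|).\end{gathered} \tag{8}$$

Given the earlier layers, the entries of $\tilde\alpha^{(l)}$ are independent $\mathcal N(0,q_l)$, where $q_l=\|\alpha^{(l-1)}\|^2/m_{l-1}$. By induction and the law of large numbers, each $q_l$ converges in probability to a positive constant.

For $Y\sim\mathcal N(0,q)$ we have $\mathbb E\cos(nY)=e^{-qn^2/2}$. Expanding $a(Y)^2$ gives the constant term $V$, and every other term has a frequency $|2^j\pm2^k|\ge2^{\max(j,k)-1}$. Hence $\mathbb E\,a(Y)^2=V+O(1)$ when $q$ is bounded below. By Chebyshev's inequality, the matrices $A^{(l)}=\operatorname{diag}(a(\tilde\alpha^{(l)}))$ satisfy

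$$\|A^{(l)}\|_F^2=(1+o_P(1))\,mV,\qquad 1\le l<L. \tag{9}$$

For $l\ge2$, let $\mathbf n_l=\alpha^{(l-1)}/\|\alpha^{(l-1)}\|$. Here and below, a normalized zero vector means a fixed unit vector; this case has vanishing probability. Take a fresh standard Gaussian vector $\gamma_l$ and set $\widehat W^{(l)}=W^{(l)}(I-\mathbf n_l\mathbf n_l^T)+\gamma_l\mathbf n_l^T$. Then

$$W^{(l)}=\widehat W^{(l)}+\zeta_l\mathbf n_l^T,\qquad\zeta_l=\tilde\alpha^{(l)}/\sqrt{q_l}-\gamma_l. \tag{10}$$

The matrix $\widehat W^{(l)}$ is standard Gaussian. It is independent of the collection consisting of $\tilde\alpha^{(l)}$ and all $W^{(k)}$ with $k\ne l$.

### 3.2 From one layer to the next

Perturb the weights by $U=(U^{(1)},\dots,U^{(L)})$ with $\sum_l\|U^{(l)}\|_F^2\le R^2$. All suprema below are over this ball. Let $\mathbf z^{(l)}$ and $\Delta^{(l)}$ be the resulting changes of the pre-activations and post-activations, with $\Delta^{(0)}=0$. Then

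$$\mathbf z^{(l)}=m_{l-1}^{-1/2}\Big[W^{(l)}\Delta^{(l-1)}+U^{(l)}\big(\alpha^{(l-1)}+\Delta^{(l-1)}\big)\Big]. \tag{11}$$

The remainder of layer $l$ is $\mathbf e^{(l)}=\Delta^{(l)}-A^{(l)}\mathbf z^{(l)}$.

For a vector-valued function $\mathbf y(U)$ with $\mathbf y(0)=0$, define its Gaussian width by $\mathsf w(\mathbf y)=\mathbb E_\xi\sup\langle\xi,\mathbf y\rangle$. The expectation is over an independent standard Gaussian vector $\xi$ only. The width is nonnegative and subadditive, and $\mathbb E_\xi\sup|\langle\xi,\mathbf y\rangle|\le2\mathsf w(\mathbf y)$. By the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11), composing $\mathbf y$ with a $\lambda$-Lipschitz map multiplies its width by at most $\lambda$.

**Lemma 2 (Forward pass).** *For $1\le l<L$, we have $\sup(\|\Delta^{(l)}\|+\|\mathbf e^{(l)}\|)=O_P(N^l)$ and*

$$\mathsf w(\Delta^{(l)})=O_P\big(\sqrt m\,V^{l/2}\big),\qquad\mathsf w(\mathbf e^{(l)})=O_P\big(\sqrt m\,V^{(l-1)/2}\log N\big).$$

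*Proof.* **Norms.** The contribution of $U^{(l)}$ to (11) has norm at most $C$, because $\sigma$ is bounded and $\mathbf x$ is fixed. Also $\|W^{(l)}\|=O_P(\sqrt m)$, and (8) gives $\|\Delta^{(l)}\|\le N\|\mathbf z^{(l)}\|+4$. By induction, $\sup\|\mathbf z^{(l)}\|=O_P(N^{l-1})$, and the norm bounds follow. In particular, we may work on the event $\sup\|\mathbf z^{(l)}\|\le N^L$.

**The remainder.** Put $H=N^{2L+2}/\sqrt m$ and $y_j=\tilde\alpha_j^{(l)}$, and let

$$\psi_j(z)=\sigma_N(y_j+z)-\sigma_N(y_j)-a(y_j)z.$$

By (8), $\psi_j$ is $2N$-Lipschitz on $\mathbb R$ and $C\log N$-Lipschitz on $[-H,H]$. Let $\chi_j$ be $\psi_j$ with its argument clipped to $[-H,H]$. Then

$$\big|e_j^{(l)}-\chi_j(z_j^{(l)})\big|\le\frac4{\sqrt m}+\frac{2N(z_j^{(l)})^2}H.$$

The inner product of these differences with $\xi$ is at most $4\|\xi\|_1/\sqrt m+2\|\xi\|_\infty\sqrt m/N$. Its mean is $O(\sqrt m)$, since $\mathbb E\|\xi\|_\infty\le C\sqrt{\log m}$. Applying Sudakov–Fernique to the maps $\chi_j$ gives

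$$\mathsf w(\mathbf e^{(l)})\le C(\log N)\,\mathsf w(\mathbf z^{(l)})+C\sqrt m. \tag{12}$$

**The linear part.** For $Q=I$ and for $Q=A^{(l)}$, we claim that

$$\mathsf w(Q\mathbf z^{(l)})=\|Q\|_F\cdot O_P\big(1+\mathsf w(\Delta^{(l-1)})/\sqrt m\big). \tag{13}$$

The term with $U^{(l)}$ in (11) contributes at most $C\,\mathbb E\|Q\xi\|\le C\|Q\|_F$. This settles the base case $l=1$.

For $l\ge2$, split the other term using (10). The rank-one part contributes at most

$$m^{-1/2}\|Q\zeta_l\|\sup\|\Delta^{(l-1)}\|=\tilde O_P(1),$$

which is negligible compared with $\|Q\|_F$. The matrix $\widehat W^{(l)}$ is independent of $Q$ and of the function $\Delta^{(l-1)}$. Given $Q$ and $\xi$, the vector $(\widehat W^{(l)})^TQ\xi$ has law $\mathcal N(0,\|Q\xi\|^2I)$. Therefore

$$\mathbb E_{\widehat W^{(l)}}\,\mathsf w\big(Q\widehat W^{(l)}\Delta^{(l-1)}\big)\le\|Q\|_F\,\mathsf w(\Delta^{(l-1)}),$$

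and Markov's inequality proves (13).

**Induction.** Assume the width bound for $\Delta^{(l-1)}$, which is trivial for $l=1$. By (9) and (13),

$$\mathsf w(\mathbf z^{(l)})=O_P\big(\sqrt m\,V^{(l-1)/2}\big),\qquad \mathsf w(A^{(l)}\mathbf z^{(l)})=O_P\big(\sqrt m\,V^{l/2}\big).$$

Now (12) bounds $\mathsf w(\mathbf e^{(l)})$. Since $\log N=o(\sqrt V)$, subadditivity bounds $\mathsf w(\Delta^{(l)})$. ∎

Next, run backpropagation with $a$ in place of the derivative:

$$\mathbf c^{(L)}=1,\qquad\mathbf p^{(l)}=(W^{(l+1)})^T\mathbf c^{(l+1)},\qquad\mathbf c^{(l)}=A^{(l)}\mathbf p^{(l)}/\sqrt m.$$

**Lemma 3 (Backward pass).** *For $1\le l\le L$, we have $\|\mathbf c^{(l)}\|^2=(1+o_P(1))V^{L-l}$ and $\langle\mathbf c^{(l)},\tilde\alpha^{(l)}\rangle=\tilde O_P(1)$. For $l<L$,*

$$\mathbf p^{(l)}=\|\mathbf c^{(l+1)}\|\,\xi_l+\kappa_l\mathbf n_{l+1},\qquad\kappa_l=\tilde O_P(1), \tag{14}$$

*where $\xi_l$ is standard Gaussian and independent of $W^{(1)},\dots,W^{(l)}$.*

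*Proof.* The case $l=L$ is clear. Assume the claims for $l+1$.

The vector $\mathbf c^{(l+1)}$ is determined by $\tilde\alpha^{(l+1)}$ and the later weights. So (10) gives (14) with

$$\xi_l=(\widehat W^{(l+1)})^T\mathbf c^{(l+1)}/\|\mathbf c^{(l+1)}\|,\qquad\kappa_l=\langle\mathbf c^{(l+1)},\zeta_{l+1}\rangle .$$

The bound on $\kappa_l$ follows from the induction hypothesis, because $\gamma_{l+1}$ is independent of $\mathbf c^{(l+1)}$.

By (9) and Chebyshev's inequality, $\|A^{(l)}\xi_l\|^2=(1+o_P(1))mV$ and $\langle A^{(l)}\xi_l,\tilde\alpha^{(l)}\rangle=O_P(N\sqrt m)$. The second term of (14) contributes a vector of norm $\tilde O_P(m^{-1/2})$ to $\mathbf c^{(l)}$. Since $\|\tilde\alpha^{(l)}\|=O_P(\sqrt m)$, both claims for $l$ follow. ∎

### 3.3 Concluding the argument

*Proof of Theorem 2.* Pair (11) with $\mathbf c^{(l)}$ and substitute $\Delta=A\mathbf z+\mathbf e$ in the term containing $W^{(l)}$. The resulting identities telescope to

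$$F(\theta_0+U)-F(\theta_0)=\sum_{l=1}^L\frac{\langle\mathbf c^{(l)},U^{(l)}\alpha^{(l-1)}\rangle}{\sqrt{m_{l-1}}}
+\frac1{\sqrt m}\sum_{l=1}^{L-1}\Big[\langle\mathbf p^{(l)},\mathbf e^{(l)}\rangle+\langle\mathbf c^{(l+1)},U^{(l+1)}\Delta^{(l)}\rangle\Big].$$

The first sum is linear in $U$. By Lemma 3, its gradient has squared norm

$$\sum_lq_l\|\mathbf c^{(l)}\|^2=(1+o_P(1))\,q_1V^{L-1}=(1+o_P(1))\,s(m)^2.$$

In the second sum, insert (14). By the norm bounds in Lemma 2, the terms with $\kappa_l$ or $U^{(l+1)}$ contribute $\tilde O_P(m^{-1/2})$ uniformly in $U$. For the remaining terms, $\xi_l$ is independent of the function $\mathbf e^{(l)}$. Lemma 2 and Markov's inequality therefore give

$$m^{-1/2}\|\mathbf c^{(l+1)}\|\sup|\langle\xi_l,\mathbf e^{(l)}\rangle|=O_P\big(V^{(L-2)/2}\log N\big).$$

After division by $s(m)$, this is $O_P(\log N/\sqrt V)$, as claimed. ∎

**The order of limits.** The induction of Liu et al. (2022) sends $m_1\to\infty$ first. Our example cannot be reached in that way.

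**Proposition 2.** *Let $L=3$, and define $M(R)$ for the network $F$ as in Section 2. If first $m_1\to\infty$ and then $m_2\to\infty$, then $M(2)/M(1)\to1$ in probability. Hence no scaling of the output gives a transition to linearity in this limit.*

In this limit, an arbitrarily small change of the first layer saturates the second. Appendix C gives the proof.

## 4 Conclusion and Future Directions

For independent neurons, linearity of the assembly is decided by whether its largest gain doubles with the radius. The sharp condition on second differences is Zygmund's, which does not require differentiability. Even when a tangent model exists, the assembly may converge to a different linear model.

Our criterion concerns a single level of assembly, and the deep result concerns one activation. An exact criterion for deep networks under arbitrary scalings remains open; by Proposition 2, it must involve the relative widths. Our results describe the network function and make no claim about gradient descent. It would be interesting to know whether finite-difference or surrogate-gradient training follows the linear models found here.

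## References

- D. Bartl, S. Drapeau, J. Obłój and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 2021.
- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. arXiv:1905.13210, 2019.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- R. Gao, X. Chen and A. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. arXiv:1712.06050, 2017.
- G. H. Hardy. Weierstrass's non-differentiable function. *Trans. AMS*, 1916.
- E. Hopf. The partial differential equation $u_t+uu_x=\mu u_{xx}$. *Comm. Pure Appl. Math.*, 1950.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
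- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092, 2020.
- C. Liu, L. Zhu and M. Belkin. Transition to linearity of wide neural networks is an emerging property of assembling weak models. arXiv:2203.05104, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Yang. Tensor Programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- L. Zhu, C. Liu and M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. arXiv:2205.11786, 2022.
- A. Zygmund. Smooth functions. *Duke Math. J.*, 1945.

## A Proof of Lemma 1

**(a)** Choose $y_0<y_1$ with $\nu=|g(y_1)-g(y_0)|>0$, and let $I=[y_0-1,y_1+1]$. Let $Z(w)\ge0$ be the sum of $u_t(w)$ over the two signs, so that $\mathbb EZ(w)=2J(t)$. The oscillation of $g$ on $[w-h,w+h]$ is at most $Z(w)+h^2/t$.

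For $0<h\le1$ and any offset $z$, these intervals with $w\in(z+2h\mathbb Z)\cap I$ form a chain covering $[y_0,y_1]$. Their oscillations therefore sum to at least $\nu$. Integrating over $z\in[0,2h)$ gives

$$\int_IZ(w)\,dw\ge2h\nu-|I|h^2/t.$$

Take $h=t\nu/|I|$. The right side is then $t\nu^2/|I|$, and $\varphi$ is bounded below on $I$.

**(b)** The function $u_t(w)+w^2/(2t)$ is a supremum of affine functions, hence convex. So $u_t$ is differentiable outside a countable set.

A maximizing sequence for $u_t(w)$ is bounded, and each of its limit points $y$ satisfies $|y-w|\le2\sqrt{Bt}$. Passing to the limit along the sequence gives

$$u_{t'}(w')\ge u_t(w)+\frac{(y-w)^2}{2t}-\frac{(y-w')^2}{2t'}\qquad\text{for all }t'>0\text{ and }w',$$

with equality at $(t',w')=(t,w)$. If $u_t'(w)$ exists, differentiating in $w'$ gives $y=w+tu_t'(w)$. Setting $w'=w$ and averaging gives

$$J(t')\ge J(t)+\frac{t^2K(t)}2\Big(\frac1t-\frac1{t'}\Big).$$

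The function $J$ is convex in $1/t$, so it is locally Lipschitz. The last inequality shows that $J'=K/2$ wherever $J'$ exists.

**(c)** Fix the sign $v$, write $u=u_t$, and let $K_v=\int(u')^2\varphi$. For $t/2\le r<t$, define

$$\psi(y)=\min_x\Big[u(x)+\frac{(y-x)^2}{2r}\Big].$$

The function $u(x)+x^2/(2r)$ is strongly convex, so its convex conjugate has a Lipschitz derivative. Hence the minimizer $P(y)$ is unique, nondecreasing and Lipschitz, and $\psi'=p$, where $p(y)=(y-P(y))/r$.

Since $|u|\le B$, we have $|rp|\le2\sqrt{Bt}$. In particular, $P$ is onto. Whenever $u$ is differentiable at $P(y)$, we have $u'(P(y))=p(y)$. On the preimage of the countable exceptional set, $P'=0$ almost everywhere. Substituting $x=P(y)$ therefore gives

$$K_v=\int p^2\varphi(P)P'\,dy,\qquad\int u\varphi=\int\Big(\psi-\frac r2p^2\Big)\varphi(P)P'\,dy.$$

Subtract $\int\psi\varphi$ from the second identity and integrate by parts:

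$$\int(u-\psi)\varphi=\int p(y)\big[\Phi(y)-\Phi(y-rp(y))\big]\,dy-\frac r2K_v. \tag{15}$$

For $|y|\le t^{-1/4}$, the density between $y$ and $P(y)$ equals $(1+O(t^{1/4}))\varphi(y)$. The region $|y|>t^{-1/4}$ contributes $O(t^2)$ to each integral estimated below, uniformly in $r$. This follows from Gaussian decay, because $|p|\le Ct^{-1/2}$ and $P'$ has integral at most $2$ over each unit interval for small $t$.

Put $E=\int p^2\varphi$. The first integral on the right of (15) is then $(1+O(t^{1/4}))\,rE+O(t^2)$. Since $P'\ge0$, we also have

$$K_v=(1+O(t^{1/4}))\int p^2\varphi P'+O(t^2).$$

Now $P'=1-rp'$, and $p^2p'=(p^3/3)'$. Using $\varphi'(y)=-y\varphi(y)$ and $|rp|\le2\sqrt{Bt}$, we obtain

$$\int p^2\varphi P'=E+\frac r3\int p^3\varphi'=(1+O(t^{1/4}))E+O(t^2).$$

Thus $E=(1+O(t^{1/4}))K_v+O(t^2)$, and (15) becomes

$$\int(u-\psi)\varphi=(1+O(t^{1/4}))\,\frac r2K_v+O(t^2).$$

As $r\uparrow t$, the bounded functions $\psi$ decrease to $\bar G_t$. Taking this limit and averaging over $v$ gives

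$$J-D=(1+O(t^{1/4}))\,tK/2+O(t^2).$$

Since $D\ge0$ and $J\ge ct$, we get $tK\le CJ$, and (c) follows. ∎

## B Proof of Proposition 1

Since $g$ is odd, both signs contribute equally to $J$, so take $v=1$. Let $g_*(z)=\operatorname{sign}(z)|z|^\gamma$ and

$$X_*(z)=\sup_h\big[g_*(z+h)-g_*(z)-h^2/2\big].$$

Increments of $g$ and $g_*$ are at most $2|h|^\gamma$, so only bounded $h$ matter in this supremum. Hence $X_*$ is bounded, and $X_*(z)\sim\frac{\gamma^2}2|z|^{2\gamma-2}$ as $|z|\to\infty$.

Put $\ell=t^{1/(2-\gamma)}$. In the definition of $J(t)$, only $|h|\le C\ell$ matter. For small $t$ and $|w|\le1/2$, the penalized gain is exactly $\ell^\gamma X_*(w/\ell)$. For $|w|>1/2$ it is $O(t)$, because $g$ is Lipschitz away from the origin. Therefore

$$J(t)=\ell^{1+\gamma}\int_{|z|\le1/(2\ell)}X_*(z)\varphi(\ell z)\,dz+O(t).$$

If $\gamma<1/2$, then $X_*$ is integrable and $J(t)\sim c\,t^{(1+\gamma)/(2-\gamma)}$. The exponent is less than one, so (iii) fails.

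If $\gamma=1/2$, then $\ell=t^{2/3}$ and $X_*(z)\sim1/(8|z|)$. Hence

$$J(t)\sim\frac{\varphi(0)}6\,t\log\frac1t .$$

Condition (iii) holds, and solving $2mtJ(t)=1$ gives $s(m)^2\sim\frac{\varphi(0)}6m\log m$.

Finally, $\|\nabla F(\theta_0)\|^2=\sum_iZ_i$, where $Z_i=\mathbf 1\{|w_i|<1\}/(4|w_i|)$ and $\mathbb P(Z_i>z)\sim\varphi(0)/(2z)$. With probability tending to one, no $Z_i$ exceeds $m\log m$. After truncation at that level, the sum has mean $(1+o(1))\frac{\varphi(0)}2m\log m$ and variance $O(m^2\log m)$. Chebyshev's inequality gives $\|\nabla F(\theta_0)\|^2/s(m)^2\to3$. ∎

## C Proof of Proposition 2

Fix $n=m_2$ and let $m=m_1\to\infty$. Put $S=\max\sigma=-\min\sigma$ and $Y=\|W^{(3)}\|_1/\sqrt n$. Throughout the ball of radius $R$, we have $F\le S(Y+R)$. We show that the value $SY-o_P(1)$ is attained within distance $o_P(1)$ of $\theta_0$.

By periodicity, there is $\mathbf y\in[-\pi,\pi]^n$ with $\sigma(\tilde\alpha_j^{(2)}+y_j)=S\operatorname{sign}(W_j^{(3)})$ for all $j$. Write $A=A^{(1)}$ and $W=W^{(2)}$, and let $W_i$ be the columns of $W$. The matrices $A$ and $W$ are independent. By (9) and the inequalities of Chebyshev and Markov,

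$$\frac{WA^2W^T}{mV}\to I_n\ \text{ in probability},\qquad\sum_iA_{ii}^2\|W_i\|^3=O_P(mV).$$

Shift the first-layer pre-activations by $\mathbf z=AW^T\mathbf y/(V\sqrt m)$. Then $\|\mathbf z\|^2=O_P(1/V)$, so this requires a change of $W^{(1)}$ of norm $\|\mathbf z\|/\sqrt{q_1}=o_P(1)$. The second-layer pre-activations change by

$$\frac{WA^2W^T\mathbf y}{mV}+\frac{W\mathbf e^{(1)}}{\sqrt m}.$$

The first term is $\mathbf y+o_P(1)$. For the second, (8) and $|\sigma_N''|\le2^N$ give $|e_i^{(1)}|\le2^{2-N}+2^Nz_i^2$. Hence its norm is

$$O_P\Big(2^{-N}\sqrt m+\frac{2^N}{V\sqrt m}\Big)=O_P\big((\log m)^{-1/2}\big).$$

By uniform continuity of $\sigma$, the perturbed output is $SY-o_P(1)$. Thus, for $R\in\{1,2\}$,

$$SY-o_P(1)\le M(R)+F(\theta_0)\le S(Y+2).$$

Now let $n\to\infty$. Then $Y\to\infty$ in probability, while $\mathbb EF(\theta_0)^2\le4$. Therefore $M(2)/M(1)\to1$, whereas (1) would force this ratio to tend to $2$. ∎
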